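# How can RML be made compositional? Counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** RML is a language for runtime verification whose monitors execute a deterministic trace calculus. Ancona, Ferrando and Mascardi stated that, on contractive terms, the five operators of this calculus correspond to certain operations on sets of instantiated event traces. We show that the statement is false for all four binary operators, and that no other operations on those sets can repair it. We then prove a corrected theorem, for all five operators and all contractive terms, in a semantics that retains incomplete runs and records the variable bindings before and after each event. The proof needs two lemmas and no coinduction. It yields the published equation for the let-construct in full. It also yields those for union, concatenation and intersection, under hypotheses that exclude dead ends and choices affected by outside bindings. If event types can supply arbitrary bindings through fresh events, the corrected semantics is fully abstract.

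## 1 Introduction

In runtime verification, a monitor reads the events emitted by a running system and checks them against a specification. RML [8] compiles specifications into a trace calculus with union, concatenation, intersection, shuffle, local variables and recursion. The calculus is deterministic [3]: when two operands compete for an event, the left one gets it, and the decision is never revised.

Determinism makes monitors efficient, but the operators lose their usual meaning on languages. Ancona, Ferrando and Mascardi [1, 2] therefore proposed left-preferential operations on sets of *instantiated event traces*, that is, traces paired with substitutions. Their main theorem consists of five equations, one per operator, which compute the semantics of a compound term from the semantics of its contractive operands.

**That theorem cannot be proved as stated, because four of its five equations are false.** Instantiated traces omit two things that a surrounding term can detect. A left operand may consume an event and then get stuck, which hides the event from the right operand. Also, a variable bound by one operand may change the branch taken by the other.

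Recording these two things both repairs the theorem and shortens its proof. We keep the calculus and its operational semantics unchanged, and establish the following.

- No operation on sets of instantiated event traces interprets any of the four binary operators (Proposition 4.1).
- All five operators can be interpreted on sets of *histories*, for all contractive terms, including those with shared variables and infinite traces (Theorem 4.1). The original semantics is a projection of this one.
- The published equation for let holds as stated. Those for union, concatenation and intersection hold once the two phenomena above are excluded (Corollary 4.1).
- Under an explicit richness assumption on event types, every compositional semantics that determines the original one also determines ours (Proposition 4.2).

The argument of [1] lists eleven auxiliary lemmas and uses coinduction for three operators. Ours uses two lemmas, both proved here. Each equation then follows, in both directions at once, by describing the runs of a compound term. Histories adapt an idea of de Boer and Palamidessi [5, 6] and of Brookes [7].

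Section 2 fixes notation and Section 3 recalls the calculus. Section 4 contains the counterexamples, the corrected theorem and its consequences. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Technical background

**Substitutions:** A substitution is a finite partial map from variables to data values, viewed as a set of bindings. Two substitutions are *compatible* if they agree on their common domain. Writing $\sigma_1\cup\sigma_2$ always presupposes compatibility. We write $\sigma_{|x}$ for the restriction of $\sigma$ to $x$, and $\sigma_{\setminus x}$ for the rest of $\sigma$.

**Event traces:** An event trace is a finite or infinite sequence of events, and $\lambda$ denotes any empty sequence. An instantiated event trace is a pair $(w,\sigma)$ of an event trace and a substitution. For a set $I$ of such pairs, $w\lhd I$ means that $w$ is a prefix of an event trace occurring in $I$.

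**Histories:** A *move* is a triple $(\rho,e,\rho')$, where $e$ is an event and $\rho\subseteq\rho'$ are the substitutions in force before and after it. A *history* is a finite or infinite sequence of moves
$$h=(\rho_i,e_i,\rho'_i)_{i}\qquad\text{with}\qquad \rho'_i\subseteq\rho_{i+1}.$$
Indices start at $1$, and we put $\rho'_0=\emptyset$. Every subsequence of a history is a history.

The bindings in the sets $\rho_i\setminus\rho'_{i-1}$ are the *outside bindings* of $h$. If there are none, $h$ is *isolated*, and we define
$$\mathit{obs}(h)=\Big(e_1e_2\cdots,\ \bigcup\nolimits_i\rho'_i\Big).$$

**Refusals:** Let $Q$ be a set of histories and $u$ a finite history. We say that $Q$ *refuses* the move $(\rho,e,\rho')$ *after* $u$ if $Q$ contains no history of the form $u\,(\rho,e,\pi)$. We write $u\rhd_Q v$ if $v=\lambda$ or $Q$ refuses the first move of $v$ after $u$.

## 3 The RML trace calculus

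The definitions in this section are those of [1].

**Syntax.** Terms are the possibly infinite trees, with finitely many distinct subtrees, generated by
$$t::=\epsilon\ \ \big|\ \ \theta\ \ \big|\ \ t\vee t\ \ \big|\ \ t\cdot t\ \ \big|\ \ t\wedge t\ \ \big|\ \ t\parallel t\ \ \big|\ \ \{\mathsf{let}\ x;\,t\}.$$
Here $\parallel$ is shuffle, and $\theta$ is an event type pattern, which may contain variables. A given partial function $\mathit{match}(e,\theta)$ returns a substitution whose domain consists of variables of $\theta$.

The predicate $E$ (acceptance of the empty trace) is defined inductively. It holds for $\epsilon$, and for a union if it holds for some operand. It holds for any other compound term if it holds for all operands.

We write $\mathit{fv}(t)$ for the set of free variables of $t$, and $\rho t$ for the result of applying $\rho$ to their free occurrences. Since data values contain no variables, the following facts are immediate.

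- **(S1)** If $\rho\subseteq\pi$, then $\pi(\rho t)=\pi t$.
- **(S2)** $\mathit{fv}(\rho t)=\mathit{fv}(t)\setminus\mathrm{dom}\,\rho$, and $\rho t$ depends only on the restriction of $\rho$ to $\mathit{fv}(t)$.
- **(S3)** $E(\rho t)$ holds iff $E(t)$ does.

**Semantics.** Transitions $t\xrightarrow{e}r;\sigma$ and refusals $t\overset{e}{\nrightarrow}$ are defined by mutual induction. The transition rules are:

$$
\begin{array}{l|l|l}
t & \text{premises} & r;\ \sigma\\ \hline
\theta & \sigma=\mathit{match}(e,\theta) & \epsilon;\ \sigma\\
t_1\vee t_2 & t_1\xrightarrow{e}r_1;\sigma & r_1;\ \sigma\\
 & t_1\overset{e}{\nrightarrow},\ \ t_2\xrightarrow{e}r_2;\sigma & r_2;\ \sigma\\
t_1\cdot t_2 & t_1\xrightarrow{e}r_1;\sigma & r_1\cdot t_2;\ \sigma\\
 & t_1\overset{e}{\nrightarrow},\ \ E(t_1),\ \ t_2\xrightarrow{e}r_2;\sigma & r_2;\ \sigma\\
t_1\wedge t_2 & t_1\xrightarrow{e}r_1;\sigma_1,\ \ t_2\xrightarrow{e}r_2;\sigma_2 & r_1\wedge r_2;\ \sigma_1\cup\sigma_2\\
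t_1\parallel t_2 & t_1\xrightarrow{e}r_1;\sigma & r_1\parallel t_2;\ \sigma\\
 & t_1\overset{e}{\nrightarrow},\ \ t_2\xrightarrow{e}r_2;\sigma & t_1\parallel r_2;\ \sigma\\
\{\mathsf{let}\ x;\,t_1\} & t_1\xrightarrow{e}r_1;\sigma,\ \ x\in\mathrm{dom}\,\sigma & \sigma_{|x}\,r_1;\ \sigma_{\setminus x}\\
 & t_1\xrightarrow{e}r_1;\sigma,\ \ x\notin\mathrm{dom}\,\sigma & \{\mathsf{let}\ x;\,r_1\};\ \sigma
\end{array}
$$

The event $e$ is refused:

- by $\epsilon$, and by $\theta$ if $\mathit{match}(e,\theta)$ is undefined;
- by a union, concatenation, shuffle or let-construct all of whose operands refuse it;
- by $t_1\cdot t_2$ if $t_1$ refuses it and $E(t_1)$ fails;
- by $t_1\wedge t_2$ if one operand refuses it, or if both consume it with incompatible substitutions.

### 3.1 Semantics based on reductions

A *reduction sequence* of $t$ is a finite or infinite sequence $t=s_0,s_1,\dots$ with
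$$s_{i-1}\xrightarrow{e_i}r_i;\sigma_i\qquad\text{and}\qquad s_i=\sigma_ir_i.$$
The set $[\![t]\!]$ consists of the pairs $(e_1e_2\cdots,\bigcup_i\sigma_i)$ given by the reduction sequences that are infinite or end in a term satisfying $E$. This is Definition 3.4 of [1], unfolded.

## 4 A corrected compositional semantics

### 4.1 Counterexamples to the published theorem

Put $I_j=[\![t_j]\!]$. The main theorem of [1] makes the following claims for all contractive $t_1,t_2$. Contractivity is recalled in Section 4.3; every finite term is contractive.

- **(C1)** $[\![t_1\vee t_2]\!]$ consists of $I_1$ and the pairs $(w,\sigma)\in I_2$ such that $w$ is empty or begins with an event $e\ntriangleleft I_1$.
- **(C2)** $[\![t_1\cdot t_2]\!]$ consists of the infinite members of $I_1$ and the pairs $(w_1w_2,\sigma_1\cup\sigma_2)$ such that $(w_j,\sigma_j)\in I_j$, $w_1$ is finite, and $w_2$ is empty or begins with an event $e$ with $w_1e\ntriangleleft I_1$.
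- **(C3)** $[\![t_1\wedge t_2]\!]$ consists of the pairs $(w,\sigma_1\cup\sigma_2)$ with $(w,\sigma_j)\in I_j$.
- **(C4)** $[\![t_1\parallel t_2]\!]$ consists of the pairs $(w,\sigma_1\cup\sigma_2)$ such that $(w_j,\sigma_j)\in I_j$ and $w$ interleaves $w_1$ and $w_2$, subject to one restriction. If $e$ is taken from $w_2$ while $n$ is the next unused position of $w_1$, then no trace in $I_1$ has $e$ at position $n$.
- **(C5)** $[\![\{\mathsf{let}\ x;\,t_1\}]\!]$ consists of the pairs $(w,\sigma_{\setminus x})$ with $(w,\sigma)\in I_1$.

Take two events $1,2$ and one event type $p$ with ordinary matching. Thus $a=p(1)$ matches only $1$, $b=p(2)$ matches only $2$, and $p(x)$ matches either event $n$ with substitution $\{x\mapsto n\}$.

**Proposition 4.1.** *With this event type, for each binary operator $\circ$, the sets $[\![t_1]\!]$ and $[\![t_2]\!]$ do not determine $[\![t_1\circ t_2]\!]$, even for finite terms. In particular, each of (C1)–(C4) is false.*

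*Proof.* *Union, concatenation and shuffle.* Let
$$d=\epsilon\vee(a\cdot(a\wedge b)).$$
Its only transition consumes $1$ and leads to $z=\epsilon\cdot(a\wedge b)$. The term $z$ has no transition and does not satisfy $E$. Hence $[\![d]\!]=[\![\epsilon]\!]=\{(\lambda,\emptyset)\}$.

Each of $\epsilon\vee a$, $\epsilon\cdot a$ and $\epsilon\parallel a$ accepts the one-event trace $1$. On that event, the terms $d\vee a$, $d\cdot a$ and $d\parallel a$ must reduce to $z$, $z\cdot a$ and $z\parallel a$. None of these satisfies $E$, so the trace is not accepted.

*Intersection.* Let
$$q=p(x)\cdot b,\qquad s=a\cdot p(x),\qquad s'=a\cdot(p(x)\vee b).$$
While $x$ is unbound, $p(x)$ consumes every event, so
$$[\![s]\!]=[\![s']\!]=\{(11,\{x\mapsto1\}),\ (12,\{x\mapsto2\})\}.$$
Both $q\wedge s$ and $q\wedge s'$ must begin with the event $1$, which binds $x$ to $1$. They become, respectively,
$$(\epsilon\cdot b)\wedge(\epsilon\cdot a)\qquad\text{and}\qquad(\epsilon\cdot b)\wedge(\epsilon\cdot(a\vee b)).$$
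Therefore $[\![q\wedge s]\!]=\emptyset$, whereas $[\![q\wedge s']\!]=\{(12,\{x\mapsto1\})\}$. ∎

The term $d$ also refutes the auxiliary lemma of [1] asserting that $t\overset{e}{\nrightarrow}$ iff $e\ntriangleleft[\![t]\!]$. The second example affects concatenation too, since $p(x)\cdot s'$ accepts $112$ and $p(x)\cdot s$ does not.

Claim (C4) has a further defect, unrelated to variables or stuck terms. The term $((a\cdot a)\vee(b\cdot b))\parallel b$ accepts $121$. The restriction in (C4) excludes this trace because of $22$, a trace of the branch that was not taken.

### 4.2 Composition operators

We let terms run on histories. For a move $m=(\rho,e,\rho')$, write $s\overset{m}{\Longrightarrow}s'$ if there are $r,\sigma$ with
$$\rho s\xrightarrow{e}r;\sigma,\qquad \rho'=\rho\cup\sigma,\qquad \rho's'=\rho'r.$$
We then say that $s$ *performs* $m$ with *target* $s'$. Both $r$ and $\rho'r$ are targets. This freedom lets us postpone a substitution until the term next moves. We say that $s$ *refuses* $m$ if $\rho s\overset{e}{\nrightarrow}$.

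A *run* of $t$ on a history $m_1m_2\cdots$ is a sequence $t=s_0\overset{m_1}{\Longrightarrow}s_1\overset{m_2}{\Longrightarrow}\cdots$. It is *accepting* if it is finite and its last term satisfies $E$.

**Definition 4.1.** The *history semantics* of $t$ is the pair $(R(t),A(t))$. Here $R(t)$ is the set of histories on which $t$ has a run, and $A(t)$ is the set of those on which it has an accepting run. A history is *complete for $t$* if it lies in $A(t)$ or is an infinite member of $R(t)$.

In the following definitions, $X,Y,Q$ are sets of histories. The subscript $Q$ will describe the operand that has priority.

**Union:** $X\vee_QY=X\cup\{v\in Y:\lambda\rhd_Qv\}$.

**Concatenation:** $X\cdot_QY$ is the set of histories $uv$ with $u\in X$ finite, $v\in Y$ and $u\rhd_Qv$.

**Intersection:** $X\wedge Y$ is the set of histories $(\rho_i,e_i,\alpha_i\cup\beta_i)_i$ with $(\rho_i,e_i,\alpha_i)_i\in X$ and $(\rho_i,e_i,\beta_i)_i\in Y$.

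**Shuffle:** $X\parallel_QY$ is the set of histories that can be partitioned into a left subsequence in $X$ and a right subsequence in $Y$, so that $Q$ refuses each right move after the sequence of left moves preceding it.

**Hiding:** For a substitution $\xi$ with domain contained in $\{x\}$, put $\rho[\xi]=\rho_{\setminus x}\cup\xi$. Then $\mathit{hide}_xX$ is the set of histories $(\rho_i,e_i,\rho'_i)_i$ such that $(\rho'_i)_{|x}=(\rho_i)_{|x}$ for all $i$, and
$$(\rho_i[\xi_{i-1}],\,e_i,\,\rho'_i[\xi_i])_i\in X$$
for some chain $\emptyset=\xi_0\subseteq\xi_1\subseteq\cdots$ of such substitutions. The chain records the value of the local $x$.

### 4.3 Contractivity

Call the edge from $s_1\cdot s_2$ to $s_2$ in a syntax tree *guarded* if $E(s_1)$ fails. All other edges are unguarded. A term is *contractive* if every nonempty path from a subterm to another occurrence of that subterm contains a guarded edge. This is the definition of [1], with contexts read as paths. (The empty context must be excluded there, since otherwise no term would be contractive.)

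A term has finitely many distinct subterms, so it is contractive iff it contains no infinite path of unguarded edges. By (S3), $\rho t$ is contractive iff $t$ is. Applying a constructor to contractive terms gives a contractive term.

**Lemma 4.1.** *For contractive $t$ and any event $e$, exactly one judgment of the form $t\overset{e}{\nrightarrow}$ or $t\xrightarrow{e}r;\sigma$ is derivable. In the second case, $r$ is contractive and $\mathrm{dom}\,\sigma\cup\mathit{fv}(r)\subseteq\mathit{fv}(t)$.*

*Proof.* Use well-founded induction along unguarded edges. The cases $\epsilon$ and $\theta$ are immediate. If $t=t_1\cdot t_2$ and $E(t_1)$ fails, the unique outcome of $t_1$ determines that of $t$, whatever $t_2$ does. In every other case the induction hypothesis applies to all operands, and the rules assign exactly one outcome to each combination of their outcomes.

Each rule builds $r$ from operands and their reducts by a constructor or a substitution, so $r$ is contractive. The inclusion passes directly from premises to conclusion for the binary operators. Both rules for let leave $x$ neither free in the reduct nor in the domain of the returned substitution. ∎

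### 4.4 Main Theorem

One more lemma relates runs to refusals and to the original semantics.

**Lemma 4.2.** *Let $t$ be contractive.*

1. *The choice of targets is immaterial. The last terms of any two runs of $t$ on a finite history $u$ agree on $E$, and have the same targets and refusals for every move $m$ such that $um$ is a history.*
2. *Such a last term refuses $m$ iff $R(t)$ refuses $m$ after $u$.*
3. $[\![t]\!]=\{\mathit{obs}(h): h\text{ is isolated and complete for }t\}$.

*Proof.* (1) Let the runs be $(s_i)$ and $(\tilde s_i)$. If $\rho'_is_i=\rho'_i\tilde s_i$, then (S1) gives $\rho s_i=\rho\tilde s_i$ for every $\rho\supseteq\rho'_i$. So the two terms treat the next move alike, and Lemma 4.1 gives the same equality at $i+1$. The equality is trivial at $i=0$. Agreement on $E$ follows from (S3).

(2) Let $s$ be the last term and $m=(\rho,e,\rho')$. By Lemma 4.1, $s$ fails to refuse $m$ iff $\rho s\xrightarrow{e}r;\sigma$ for some $r,\sigma$. In that case $\rho$ and $\sigma$ have disjoint domains, by (S2), and the run extends by $(\rho,e,\rho\cup\sigma)$. Conversely, by (1), any $u\,(\rho,e,\pi)\in R(t)$ provides such a transition.

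(3) In a reduction sequence, Lemma 4.1 and (S2) show that no variable bound by $\sigma_1,\dots,\sigma_i$ is free in $s_i$ or in $r_{i+1}$. Hence $\pi_i=\sigma_1\cup\dots\cup\sigma_i$ is defined, $\pi_is_i=s_i$, and $s_i=\pi_ir_i$. Step by step, reduction sequences are therefore exactly the runs on isolated histories $(\pi_{i-1},e_i,\pi_i)_i$ with targets $\pi_ir_i$. By (1), this choice of targets loses no history. ∎

**Theorem 4.1.** *Let $t_1,t_2$ be contractive, and put $R_j=R(t_j)$ and $A_j=A(t_j)$. Then*
$$
\begin{array}{l|l|l}
t & R(t) & A(t)\\ \hline
t_1\vee t_2 & R_1\vee_{R_1}R_2 & A_1\vee_{R_1}A_2\\
t_1\cdot t_2 & R_1\cup(A_1\cdot_{R_1}R_2) & A_1\cdot_{R_1}A_2\\
t_1\wedge t_2 & R_1\wedge R_2 & A_1\wedge A_2\\
t_1\parallel t_2 & R_1\parallel_{R_1}R_2 & A_1\parallel_{R_1}A_2\\
\{\mathsf{let}\ x;\,t_1\} & \mathit{hide}_xR_1 & \mathit{hide}_xA_1
\end{array}
$$

*Proof.* Let $m=(\rho,e,\rho')$, and apply the transition rules to $\rho(s_1\circ s_2)=\rho s_1\circ\rho s_2$. They show that a binary term performs $m$ exactly in the following cases.

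$$
\begin{array}{l|l|l}
\text{term} & \text{condition} & \text{a target}\\ \hline
s_1\vee s_2 & s_1\overset{m}{\Longrightarrow}s'_1 & s'_1\\
 & s_1\text{ refuses }m,\ \ s_2\overset{m}{\Longrightarrow}s'_2 & s'_2\\
s_1\cdot s_2 & s_1\overset{m}{\Longrightarrow}s'_1 & s'_1\cdot s_2\\
 & s_1\text{ refuses }m,\ \ E(s_1),\ \ s_2\overset{m}{\Longrightarrow}s'_2 & s'_2\\
s_1\wedge s_2 & s_1\overset{(\rho,e,\alpha)}{\Longrightarrow}s'_1,\ \ s_2\overset{(\rho,e,\beta)}{\Longrightarrow}s'_2,\ \ \rho'=\alpha\cup\beta & s'_1\wedge s'_2\\
s_1\parallel s_2 & s_1\overset{m}{\Longrightarrow}s'_1 & s'_1\parallel s_2\\
 & s_1\text{ refuses }m,\ \ s_2\overset{m}{\Longrightarrow}s'_2 & s_1\parallel s'_2
\end{array}
$$

The targets are correct by (S1): applying $\rho'$ identifies an idle operand $s_j$ with $\rho s_j$, and each $s'_j$ with the corresponding reduct. By Lemma 4.2(1), we may use these targets throughout a run. By Lemma 4.2(2), refusals of the left operand can be read from $R_1$.

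No target in the table applies a substitution to an operand. We can therefore take runs apart and put them together one move at a time, whether they are finite or infinite.

*Union.* A nonempty run of $t_1\vee t_2$ amounts to a run of $t_1$, or to a run of $t_2$ whose first move $t_1$ refuses. It accepts iff that run does. The empty run accepts iff $\lambda\in A_1\cup A_2$.

*Concatenation.* There are two kinds of run. In the first, the left operand makes every move. Such a run amounts to a run of $t_1$ on some $u\in R_1$, and accepts iff $u\in A_1$ and $\lambda\in A_2$. In the second, an accepting run of $t_1$ on $u$ is followed by a run of $t_2$ on a nonempty $v$ with $u\rhd_{R_1}v$. It accepts iff $v\in A_2$.

*Intersection.* A run amounts to runs of $t_1$ and $t_2$ on histories $(\rho_i,e_i,\alpha_i)_i$ and $(\rho_i,e_i,\beta_i)_i$ with $\rho'_i=\alpha_i\cup\beta_i$. It accepts iff both do.

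*Shuffle.* Mark each move with the operand that performs it. A run then amounts to runs of $t_1$ and $t_2$ on the two subsequences, where each right move is refused by the term that $t_1$ has reached so far. It accepts iff both runs do.

*Let.* Put $L_\emptyset(s)=\{\mathsf{let}\ x;\,s\}$, and $L_\xi(s)=\xi s$ when $\mathrm{dom}\,\xi=\{x\}$. In both cases,
$$\rho L_\xi(s)=L_\xi(\rho[\xi]s)\qquad\text{and}\qquad E(L_\xi(s))\iff E(s).\tag{1}$$
The transitions of $L_\xi(\rho[\xi]s)$ are exactly
$$L_\xi(\rho[\xi]s)\xrightarrow{e}L_{\xi'}(r);\sigma_{\setminus x},\qquad\text{where }\ \rho[\xi]s\xrightarrow{e}r;\sigma\ \text{ and }\ \xi'=\xi\cup\sigma_{|x}.$$
For $\xi=\emptyset$, these are the two rules for let. For $\xi\neq\emptyset$, the variable $x$ is not free in $\rho[\xi]s$, so by Lemma 4.1 it is neither free in $r$ nor bound by $\sigma$. The two displayed transitions are then the same.

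Now $\rho'=\rho\cup\sigma_{\setminus x}$ and $\xi'=\xi\cup\sigma_{|x}$ hold together iff $\rho'_{|x}=\rho_{|x}$ and $\rho'[\xi']=\rho[\xi]\cup\sigma$. Thus $L_\xi(s)$ performs $(\rho,e,\rho')$ iff $\rho'_{|x}=\rho_{|x}$ and $s$ performs $(\rho[\xi],e,\rho'[\xi'])$ for some $\xi'\supseteq\xi$. If $s'$ is a target of the latter move, then $L_{\xi'}(s')$ is a target of the former, by equation (1).

Starting from $L_\emptyset(t_1)$, runs $(L_{\xi_i}(s_i))_i$ therefore correspond to runs $(s_i)_i$ of $t_1$ exactly as in the definition of $\mathit{hide}_x$. Acceptance agrees by equation (1). ∎

### 4.5 Back to instantiated event traces

We now recover the published equations under hypotheses that exclude the two phenomena of Proposition 4.1. Taking reducts as targets, Lemma 4.1 shows that the moves in a run of $t$ bind only variables of $\mathit{fv}(t)$.

**Definition 4.2.** A contractive term $t$ has *no dead ends* if $w\lhd[\![t]\!]$ for every nonempty trace $w$ of a finite reduction sequence of $t$.

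It is *stable on* a set $V$ of variables if the following holds for $X=R(t)$ and for $X=A(t)$. A history $(\rho_i,e_i,\rho'_i)_i$ whose outside bindings concern only $V$ lies in $X$ iff there is an isolated history $(\pi_{i-1},e_i,\pi_i)_i\in X$ with $\rho'_i=\rho_i\cup\pi_i$ for all $i$.

Stability says that outside bindings only discard the runs that contradict them. It always holds when $V\cap\mathit{fv}(t)=\emptyset$, since such bindings neither affect $t$ and its reducts nor are produced by them. It also allows shared variables: $p(x)$ is stable on every $V$, because it performs $(\rho,n,\rho')$ iff $\rho'=\rho\cup\{x\mapsto n\}$.

**Corollary 4.1.** *Let $t_1,t_2$ be contractive.*

1. *(C5) holds.*
2. *(C1) holds if $t_1$ has no dead ends.*
3. *(C2) holds if $t_1$ has no dead ends and $t_2$ is stable on $\mathit{fv}(t_1)$.*
4. *(C3) holds if each operand is stable on the free variables of the other.*

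*Proof.* By Lemma 4.2(3), it suffices to apply $\mathit{obs}$ to the isolated complete histories described by Theorem 4.1.

(1) An isolated member of $\mathit{hide}_xX$ never binds $x$. So the isolated members of $\mathit{hide}_xX$ are exactly the isolated members of $X$ with $x$ deleted.

(2) Suppose that $u\in R_1$ is finite and $um$ is isolated, with event trace $we$. By determinism, $R_1$ refuses $m$ after $u$ iff $t_1$ has no reduction sequence on $we$. In the absence of dead ends, this gives
$$R_1\text{ refuses }m\text{ after }u\iff we\ntriangleleft[\![t_1]\!].\tag{2}$$
Taking $u=\lambda$ yields (C1).

(3) The infinite isolated members of $R_1$ give the infinite members of $[\![t_1]\!]$. The remaining histories are the isolated $uv$ with $u\in A_1$, $v$ complete for $t_2$, and $u\rhd_{R_1}v$.

Let $\mathit{obs}(u)=(w_1,\sigma_1)$. Then $v$ starts from $\sigma_1$ and receives no later outside bindings. By stability, the complete histories of $t_2$ of this form are exactly
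$$(\sigma_1\cup\pi_{i-1},\,e_i,\,\sigma_1\cup\pi_i)_i,$$
where $g=(\pi_{i-1},e_i,\pi_i)_i$ is isolated and complete for $t_2$, with substitutions compatible with $\sigma_1$. If $\mathit{obs}(g)=(w_2,\sigma_2)$, then $\mathit{obs}(uv)=(w_1w_2,\sigma_1\cup\sigma_2)$. Equivalence (2) turns $u\rhd_{R_1}v$ into the side condition of (C2).

(4) An isolated complete history $h=(\rho_i,e_i,\rho'_i)_i$ of $t_1\wedge t_2$ comes from complete histories of the operands. The outside bindings of each are produced by the other. Stability therefore gives isolated complete histories $g_j=(\pi^j_{i-1},e_i,\pi^j_i)_i$ of $t_j$ with $\rho'_i=\rho_i\cup\pi^1_i\cup\pi^2_i$. Since $h$ is isolated, induction gives $\rho'_i=\pi^1_i\cup\pi^2_i$.

Conversely, take such $g_1,g_2$ with the same events and compatible substitutions. The last equation defines an isolated history $h$. By stability, $(\rho_i,e_i,\rho_i\cup\pi^j_i)_i$ is complete for $t_j$, so $h$ is complete for $t_1\wedge t_2$. ∎

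Finally, we show that histories contain no unnecessary information. Call the event types *rich* if, for every finite set $F$ of events and every substitution $\rho$, there are an event $f$ and a pattern $\theta$ such that:

- the variables of $\theta$ are those of $\mathrm{dom}\,\rho$;
- $\mathit{match}(f,\theta)=\rho$;
- no event of $F$ matches $\theta$.

When events are objects, one may take for $f$ an object that has a fresh tag and carries the values of $\rho$.

**Proposition 4.2.** *Suppose the event types are rich. Contractive terms $t,t'$ have the same history semantics iff $[\![k\parallel t]\!]=[\![k\parallel t']\!]$ for every contractive $k$.*

*Proof.* The forward implication follows from Theorem 4.1 and Lemma 4.2(3).

For the converse it suffices to compare finite histories, since by Lemma 4.2(1) an infinite history has a run iff all its finite prefixes do. We use induction on the length $n$ of $h=(\rho_i,e_i,\rho'_i)_{i\le n}$. We may assume that all proper prefixes of $h$ lie in both $R(t)$ and $R(t')$, as otherwise $h$ lies in neither.

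With $F=\{e_1,\dots,e_n\}$, choose $(f_i,\theta_i)$ for $\rho_i\setminus\rho'_{i-1}$ and $(f,\theta)$ for $\emptyset$. Let $\Omega=\theta\cdot\Omega$, and put
$$k=\theta_1\cdot(\cdots(\theta_n\cdot\epsilon)),\qquad k'=\theta_1\cdot(\cdots(\theta_n\cdot\Omega)),\qquad w=f_1e_1\cdots f_ne_n.$$
Let $s\in\{t,t'\}$, and let $k\parallel s$ or $k'\parallel s$ read $w$. The variables of $\theta_i$ are still unbound when $f_i$ arrives, so the left operand consumes $f_i$ and supplies the outside bindings of the $i$th move. It refuses $e_i$, which is then offered to the right operand under $\rho_i$. Hence
$$h\in A(s)\iff(w,\rho'_n)\in[\![k\parallel s]\!],\qquad h\in R(s)\iff(wf^\omega,\rho'_n)\in[\![k'\parallel s]\!].$$
By hypothesis, the right-hand sides are the same for $t$ and $t'$. ∎

## 5 Related Work

**The RML calculus:** The closest work is that of Ancona, Ferrando and Mascardi [1, 2], which builds on [3, 8]. The calculus, contractivity and instantiated traces are taken from there, as is the idea of expressing priority by a condition on the semantics of the left operand. Our operations are modelled on theirs. Lemma 4.1 reproves two of their lemmas, on free variables and on the complementarity of transitions and refusals. We know of no earlier counterexample to their theorem, and of no earlier correction.

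**Sequences of substitutions:** De Boer and Palamidessi use sequences of input and output substitutions to model concurrent logic languages [5]. They extend the approach to concurrent constraint programming, including hiding of local variables [6]. Brookes's transition traces [7] record the state before and after each step and allow interference between steps. Histories are an instance of this idea, and Proposition 4.2 follows the familiar method of testing a term with a parallel component that supplies the interference. What is specific to RML is left preference. Determinism lets us recover the refusals it needs from the set of runs.

**Automata and rule formats:** Describing a partial deterministic automaton by two languages, the words it can read and the words it accepts, is standard; see, for example, [10]. The pair $(R,A)$ follows that pattern. The table in the proof of Theorem 4.1 resembles a GSOS specification with negative premises [4]. Such specifications respect bisimilarity, but need not respect trace equivalence. Jourde et al. [9] give a general account of compositional trace semantics for De Simone rules, which have no negative premises. None of these results is used in our proofs.

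## 6 Conclusion

Sets of instantiated event traces do not give a compositional semantics to any binary operator of the RML trace calculus. Histories give one to all five operators on contractive terms, and the proof reduces to splitting and joining runs. When event types are rich, no coarser compositional semantics determines the original one.

Like [1], we have treated only the core calculus, one operator at a time. We have not considered prefix closure or generic specifications, nor characterized the semantics of a cyclic term as a fixed point of the operations above.
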